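# Finite-Sample Dominance of Analytical Nonlinear Shrinkage: Gaussian Data, Kullback–Leibler Loss and the Cauchy Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The analytical nonlinear shrinkage formula of Ledoit and Wolf is justified by a limit. We ask whether it can be worse than the sample covariance matrix at a given sample size, and find that the answer depends on the kernel. The data are centered Gaussian, the sample size $n$ is at least the dimension $p$ plus two, and the loss is Kullback–Leibler. With a Cauchy kernel of relative bandwidth $h$ and an explicit rescaling, the formula exceeds the minimax risk by at most $O\big(1/(h^2n(n-p))\big)$, for every population covariance matrix. It strictly dominates every fixed multiple of the sample covariance matrix once $p\sin(h/2)\ge\sqrt{10}$. For $h\le1$, a closed-form modification is exactly minimax. Under the usual large-dimensional assumptions with $p/n\to c\in(0,1)$, both estimators match the limiting loss of the oracle whenever $h\to0$ and $nh\to\infty$. With the Epanechnikov kernel, dominance fails in every fixed dimension $p\ge2$ for all large $n$, both for fixed $h\le 1$ and for $h=n^{-1/3}$.

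KEY WORDS: Cauchy kernel, dominance, Hilbert transform, minimax estimation, nonlinear shrinkage.

JEL CLASSIFICATION NOS: C13.

## 1 Introduction

Ledoit and Wolf (2018a), henceforth LW, shrink sample eigenvalues by inserting kernel estimates of the spectral density and its Hilbert transform into the formula of Ledoit and Péché (2011). In their simulations the method always beats the sample covariance matrix, and the choice of kernel hardly matters. Is there a kernel for which the method is *guaranteed* to beat the sample covariance matrix, whatever the population?

Two literatures bear on this question. The first proves inequalities that hold at every sample size. It begins with James and Stein (1961) and includes Takemura (1984), Dey and Srinivasan (1985) and Perron (1992) for Stein's loss, and Eaton and Olkin (1987) and Krishnamoorthy and Gupta (1989) for the loss used here. Its estimators were not built to reach the large-dimensional oracle.

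The second reaches the oracle, but only in the limit. Bun et al. (2017) evaluate the Ledoit–Péché formula slightly off the real axis, which amounts to using a Cauchy kernel. Benaych-Georges (2022) derives the formula by Gaussian integration by parts, up to an $o(1)$ error. Ledoit and Wolf (2022) use a Cauchy kernel with proportional bandwidth on the inverse eigenvalues, and our first estimator is a close relative of theirs. Lin and Pan (2024) and Ding et al. (2024) prove convergence for individual eigenvalues when the spectrum is bounded and regular. We know of no finite-sample dominance theorem for any of these formulas.

This paper proves one, for Gaussian data and Kullback–Leibler loss. It makes three contributions.

1. **Dominance.** The Cauchy version of the LW formula satisfies a risk inequality with explicit constants for all $n\ge p+2$ and all population covariance matrices. Spikes, clusters and arbitrary condition numbers are allowed. The inequality gives dominance when $p\sin(h/2)\ge\sqrt{10}$.
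2. **Minimaxity together with optimality.** A closed-form modification is exactly minimax. It is also asymptotically optimal under the assumptions of LW on the dimension and the spectrum.
3. **The role of the kernel.** In fixed dimension and for large $n$, the Epanechnikov version can lose to the sample covariance matrix, at bandwidths for which the Cauchy version cannot.

Two exact identities drive the proofs. The first writes the denominator of the shrinkage formula as a quantity with a known Wishart expectation, minus a sum of squares, plus a constant. The second writes the logarithms of the denominators, summed over the spectrum, as a constant plus a positive integral. The first constant is small, and the second is at least the one required for minimaxity.

Section 2 sets up the problem and Section 3 gives the finite-sample results. Section 4 takes the large-dimensional limit, Section 5 treats the Epanechnikov kernel, and Section 6 concludes. The proofs are in the appendix.

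## 2 Finite Samples

### 2.1 Rotation Equivariance

The following assumption is in force throughout.

**Assumption 2.1.** *$p\ge2$ and $n\ge p+2$. The rows of the $n\times p$ matrix $Y$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\Sigma$ is any positive-definite matrix.*

The sample covariance matrix is $S:=Y'Y/n=\sum_i\lambda_iu_iu_i'$, with $0<\lambda_1<\dots<\lambda_p$ almost surely. Put
$$N:=n-1,\qquad M:=N(N-p).$$
Any positive weights $q=(q_1,\dots,q_p)$ that depend on the eigenvalues define a rotation-equivariant estimator
$$\Sigma[q]:=\sum_{i=1}^p\frac{nN\lambda_i}{q_i}\,u_iu_i'.$$

### 2.2 Loss Function

We use the Kullback–Leibler loss, also called inverse Stein's loss or entropy loss:
$$\mathcal L(\widehat\Sigma,\Sigma):=\frac1p\Big[\mathsf{Tr}(\widehat\Sigma^{-1}\Sigma)-\log\det(\widehat\Sigma^{-1}\Sigma)\Big]-1 .$$
The risk is $R(\widehat\Sigma):=\mathbb E\,\mathcal L(\widehat\Sigma,\Sigma)$. Given the eigenvectors $u_i$, the loss is minimized by the eigenvalues $u_i'\Sigma u_i$. This is the same finite-sample optimum as for the minimum variance and Frobenius losses in LW, so the same shrinkage formula is called for.

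### 2.3 Minimax Benchmark

Define
$$\omega_i:=(N-p+i)(N-p+i-1),\qquad R^*:=\frac1p\sum_{i=1}^p\Big[\mathbb E\log\chi^2_{n-p+i}-\log\frac{\omega_i}{N}\Big].$$
The best estimator that is equivariant under the triangular group has constant risk $R^*$, and $R^*$ is the minimax risk over all estimators (Eaton and Olkin, 1987; Krishnamoorthy and Gupta, 1989).

## 3 Finite-Sample Theory

### 3.1 Cauchy Kernel

Fix a nonrandom bandwidth $h\in(0,\pi)$. Give $\lambda_j$ the Cauchy density with center $\lambda_j\cos h$ and scale $\lambda_j\sin h$, so that the local bandwidth is proportional to the eigenvalue, as in LW. Let $\widetilde f$ be the average of these $p$ densities and $\mathcal H_{\widetilde f}(x):=\pi^{-1}PV\!\int\widetilde f(t)\,dt/(t-x)$ its Hilbert transform. Write $\mathrm i:=\sqrt{-1}$ and
$$V(z):=\sum_{j=1}^p\frac{\lambda_j}{\lambda_j-z},\qquad q_i^h:=\big|N-V(\lambda_ie^{\mathrm ih})\big|^2 .$$
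Since $V(xe^{\mathrm ih})=p+\pi px\,(\mathcal H_{\widetilde f}+\mathrm i\widetilde f)(x)$, we have
$$\frac{q_i^h}{N^2}=\Big[\pi\frac pN\lambda_i\widetilde f(\lambda_i)\Big]^2+\Big[1-\frac pN-\pi\frac pN\lambda_i\mathcal H_{\widetilde f}(\lambda_i)\Big]^2 .$$
This is the denominator in Equation (4.3) of LW, with $n-1$ in place of $n$. Set
$$s:=\sin\frac h2,\qquad\kappa:=\frac5{4s^2},\qquad\gamma:=1+\frac\kappa M,\qquad\widehat\Sigma_h:=\Sigma\big[q^h/\gamma\big].$$
Thus $\widehat\Sigma_h$ is the analytical formula multiplied by the nonrandom number $\gamma n/N$.

### 3.2 Dominance

The relevant statistic is
$$T_h:=\frac1p\sum_{i=1}^p\log\frac{q_i^h}{\omega_i}.$$

**Theorem 3.1.** *Under Assumption 2.1, the following hold for every $h\in(0,\pi)$ and every $\Sigma$.*

*(a) $\mathbb E\,\mathsf{Tr}(\widehat\Sigma_h^{-1}\Sigma)\le p$.*

*(b) For every sample spectrum, $T_h$ is positive and nonincreasing in $h$. Moreover,*
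$$R(\widehat\Sigma_h)\ \le\ R^*+\log\gamma-\mathbb E\,T_h\ <\ R^*+\frac{5}{4\sin^2(h/2)\,(n-1)(n-p-1)}.\tag{3.1}$$

*(c) If $p\sin(h/2)\ge\sqrt{10}$, then $R(\widehat\Sigma_h)<R(\beta S)$ for every nonrandom $\beta>0$.*

Part (a) says that the ratio of true to estimated variance, averaged over the principal components, has expectation at most one. Part (b) describes the bandwidth trade-off: a narrower kernel raises the observable gain $T_h$, at the known price $\log\gamma$.

**Remark 3.1.** The condition in (c) does not involve $n$. With $h=p^{-1/3}$, it holds for all $p\ge17$. It also holds in the baseline design of LW, where $p=200$, $n=600$ and $h=n^{-1/3}$. There $\log\gamma\approx0.0015$, whereas the best multiple of $S$ exceeds $R^*$ by about $0.027$. ■

### 3.3 Exact Minimaxity

The price $\log\gamma$ can be removed by switching to the classical weights $\omega_i$ when the eigenvalues lie far apart. Measure how crowded the spectrum is by
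$$r_i:=\sum_{j=1}^p|i-j|\,\frac{\min(\lambda_i,\lambda_j)}{\max(\lambda_i,\lambda_j)},\qquad r:=\sum_{i=1}^pr_i .$$
Using a factor of James–Stein type, define
$$L:=\frac{2pN^2}{s^2M},\qquad\alpha:=\min\Big(1,\frac Lr\Big),\qquad q_i^\star:=\alpha(\omega_i+r_i)+(1-\alpha)\frac{q_i^h}{\gamma},$$
and let $\widehat\Sigma_h^\star:=\Sigma[q^\star]$.

**Theorem 3.2.** *Under Assumption 2.1, for every $h\in(0,1]$ and every $\Sigma$,*
$$R(\widehat\Sigma_h^\star)<R^*-\mathbb E\big[(1-\alpha)T_h\big]\le R^* .$$
*In particular, $\widehat\Sigma_h^\star$ is minimax.*

Both estimators need $O(p^2)$ operations beyond the spectral decomposition and recomposition.

## 4 Large-Dimensional Asymptotics

These guarantees cost nothing in the limit. The next assumption restates Assumptions 3.1–3.2 of LW.

**Assumption 4.1.** *$p/n\to c\in(0,1)$. The eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$. Their empirical distribution converges weakly to a law $H$ supported on finitely many closed intervals.*

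The empirical distribution of the $\lambda_i$ then converges almost surely to a law $F$ (Silverstein, 1995). The function
$$a(z):=1-c\int\frac{t}{t-z}\,dF(t)$$
extends continuously from the upper half-plane to $(0,\infty)$ (Silverstein and Choi, 1995). The oracle shrinkage function is $d^{\rm o}(x):=x/|a(x)|^2$.

For an estimator with limiting shrinkage function $\delta$, in the sense of Assumption 3.4 of LW, the loss converges almost surely to
$$\int\Big(\frac{d^{\rm o}}\delta+\log\delta\Big)dF-\int\log\tau\,dH(\tau)-1$$
(Ledoit and Wolf, 2018b, Section 4). This is smallest at $\delta=d^{\rm o}$, where it equals
$$\mathcal L^{\rm o}:=\int\log d^{\rm o}\,dF-\int\log\tau\,dH(\tau).$$

**Theorem 4.1.** *Under Assumptions 2.1 and 4.1, let $h_n\to0$ and $nh_n\to\infty$. Then*
$$\limsup_nR(\widehat\Sigma_{h_n})\le\mathcal L^{\rm o}\qquad\text{and}\qquad\limsup_nR(\widehat\Sigma^\star_{h_n})\le\mathcal L^{\rm o}.$$

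The theory of LW requires $nh_n^{5/2}\to\infty$. Narrower kernels are covered here because $T_h$ is monotone in $h$, so no local spectral law is needed.

## 5 Sensitivity to the Kernel

Let $\widetilde S$ be the estimator in Section 4.7 of LW, which uses the Epanechnikov kernel, with global bandwidth $h_n$.

**Theorem 5.1.** *Under Assumption 2.1, fix $p\ge2$ and let $h_n\in(0,1]$ satisfy $nh_n^2\to\infty$. Take $\Sigma=\mathsf{Diag}(1,\,1+\sqrt5h_n,\dots,1+\sqrt5h_n)$. Then, as $n\to\infty$,*
$$n^2h_n^2\Big[\inf_{\beta>0}R(\beta\widetilde S)-R(S)\Big]\longrightarrow+\infty .$$

For example, fix $p\ge17$ and $h=p^{-1/3}$. The Cauchy version beats $S$ for all $n\ge p+2$ and all $\Sigma$. The Epanechnikov version, however rescaled, loses to $S$ at one fixed $\Sigma$ for all large $n$. The theorem also covers the choice $h_n=n^{-1/3}$ of LW. Since $R(S)\ge R^*$, no bound of the order in (3.1) holds for $\widetilde S$.

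The cause is the edge of the kernel, where its Hilbert transform has infinite slope. An eigenvalue at that distance from another reacts too strongly to its own sampling noise. This is a fixed-dimensional effect and does not conflict with the large-dimensional theory of LW.

## 6 Conclusion

For Gaussian data, $n\ge p+2$ and Kullback–Leibler loss, analytical nonlinear shrinkage can be given the same kind of guarantee as the James–Stein estimator, while keeping its asymptotic optimality. The Cauchy kernel provides this guarantee and the Epanechnikov kernel does not. We make no finite-sample claim for non-Gaussian data, for $p\ge n-1$, or for the minimum variance and Frobenius losses. The constants have not been optimized.

## A Proofs

### A.1 Notation

Write $x_i:=\log\lambda_i$, $\partial_i:=\partial/\partial x_i$ and $B_i:=u_i'\Sigma u_i/(n\lambda_i)>0$. Since $\det(n\Sigma^{-1}S)$ is distributed as a product of independent $\chi^2_{n-p+i}$ variables,
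$$p\big[R(\Sigma[q])-R^*\big]=\Big(\frac1N\,\mathbb E\sum_iB_iq_i-p\Big)-\mathbb E\sum_i\log\frac{q_i}{\omega_i}.\tag{A.1}$$
For a function $\theta=(\theta_1,\dots,\theta_p)$ of the eigenvalues, define
$$(\mathcal D\theta)_i:=(N-1)\theta_i+2\partial_i\theta_i+\sum_{j\ne i}\frac{\lambda_j\theta_i-\lambda_i\theta_j}{\lambda_i-\lambda_j}.$$
This operator is linear, and $\mathcal D1=N-p$.

### A.2 Lemmas

The first lemma is a form of the Stein–Haff identity (Haff, 1979; Stein, 1986). We prove it because we need it for functions that jump when eigenvalues collide.

**Lemma A.1.** *If $\theta$ is bounded and Lipschitz in $x$ on $\{x_1<\dots<x_p\}$, then*
$$\mathbb E\sum_iB_i(\mathcal D\theta)_i=\mathbb E\sum_i\theta_i .$$
*In particular, $\mathbb E\sum_iB_i=p/(N-p)$.*

**Proof.** Let $W:=Y'Y$, $\ell_i:=n\lambda_i$, $\psi_i:=\theta_i/\ell_i$ and $\Psi:=\sum_i\psi_iu_iu_i'$. Consider the vector field $\Xi(Y):=Y\Psi\Sigma$. Gaussian integration by parts, justified below, gives
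$$\mathbb E\operatorname{div}\Xi=\mathbb E\,\mathsf{Tr}(\Sigma^{-1}Y'\Xi)=\mathbb E\sum_i\theta_i .$$
In the basis $(u_i)$, first-order perturbation theory gives
$$d\Psi_{ij}=\frac{\psi_i-\psi_j}{\ell_i-\ell_j}\,dW_{ij}\quad(i\ne j),\qquad d\Psi_{ii}=\sum_j\frac{\partial\psi_i}{\partial\ell_j}\,dW_{jj}.$$
Use $\partial W_{ij}/\partial Y_{kl}=\delta_{il}Y_{kj}+\delta_{jl}Y_{ki}$ and $\sum_kY_{ki}Y_{kj}=\ell_i\delta_{ij}$ to get
$$\operatorname{div}\Xi=\sum_iu_i'\Sigma u_i\Big[n\psi_i+2\ell_i\frac{\partial\psi_i}{\partial\ell_i}+\sum_{j\ne i}\ell_j\frac{\psi_i-\psi_j}{\ell_i-\ell_j}\Big]=\sum_iB_i(\mathcal D\theta)_i .$$

We now justify the integration by parts. The field $\Xi$ is locally Lipschitz outside the set where $W$ is singular or has a repeated eigenvalue. That set is algebraic of codimension two, so almost every line parallel to a coordinate axis misses it. It therefore suffices to show that $\Xi$ and its derivative are integrable.

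The map $Y\mapsto Y\Psi$ replaces the singular values $\sqrt{\ell_i}$ by $f_i:=\theta_i/\sqrt{\ell_i}$. In the singular bases, its derivative is built from the quantities
$$\frac{f_i\pm f_j}{\sqrt{\ell_i}\pm\sqrt{\ell_j}},\qquad\frac{f_i}{\sqrt{\ell_i}},\qquad\frac{\partial f_i}{\partial\sqrt{\ell_j}} .$$
Hence $\|\Xi\|\le C\ell_1^{-1/2}$ and $\|d\Xi\|\le C\ell_1^{-1}\sum_{i<j}\ell_j/(\ell_j-\ell_i)$, where $C$ does not depend on $Y$. The density of $\ell$ is at most
$$C\prod_i\ell_i^{(n-p-1)/2}e^{-\ell_i/C}\prod_{i<j}(\ell_j-\ell_i).$$
Both bounds are integrable against it because $n\ge p+2$. ■

The next lemma applies $\mathcal D$ to a smoothed version of the denominators in Stein's (1986) estimator. Define
$$g(x):=\frac{\sinh x}{\cosh x-\cos h},\qquad\theta_i^h:=N+\sum_jg(x_i-x_j).$$
Since $g$ is odd, $\sum_i\theta_i^h=Np$.

**Lemma A.2.** *For every spectrum and every $i$, $\ q_i^h\le(\mathcal D\theta^h)_i+\kappa$.*

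**Proof.** Fix $i$, and write $\zeta:=e^{\mathrm ih}$ and
$$G_{jk}:=\frac{\lambda_j\zeta}{\lambda_j\zeta-\lambda_k},\qquad v_k:=1-G_{ik}=\frac{\lambda_k}{\lambda_k-\lambda_i\zeta},\qquad V_i:=\sum_kv_k=V(\lambda_i\zeta).$$
Direct calculation gives
$$g(x_j-x_k)=2\operatorname{Re}G_{jk}-1,\qquad\overline{G_{kj}}=1-G_{jk},\qquad\frac{\lambda_jG_{ik}-\lambda_iG_{jk}}{\lambda_i-\lambda_j}=-G_{ik}G_{jk}\quad(j\ne i).$$
In particular, $\theta_j^h=N-p+2\operatorname{Re}\sum_kG_{jk}$. Put
$$D:=\sum_kg'(x_i-x_k)=2\operatorname{Re}\sum_kG_{ik}(1-G_{ik}).$$
Since $g'(0)=1/(2s^2)$, we have $\partial_i\theta_i^h=D-1/(2s^2)$. The pair terms of $(\mathcal D\theta^h)_i$ add up to
$$-(p-1)(N-p)-2\operatorname{Re}\sum_{j,k}G_{ik}G_{jk}+2\operatorname{Re}\sum_kG_{ik}^2 ,$$
and the last term equals $\theta_i^h-(N-p)-D$. Therefore
$$(\mathcal D\theta^h)_i=N\theta_i^h-p(N-p)-2\operatorname{Re}\sum_{j,k}G_{ik}G_{jk}+D-\frac1{s^2}.$$
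Substituting $\theta_i^h=N+p-2\operatorname{Re}V_i$, $G_{ik}=1-v_k$ and $2\operatorname{Re}\sum_{j,k}G_{jk}=p^2$ gives
$$(\mathcal D\theta^h)_i=N^2-2N\operatorname{Re}V_i+2\operatorname{Re}\sum_{j,k}v_kG_{jk}+D-\frac1{s^2}.\tag{A.2}$$

Now introduce the matrix
$$K_{jk}:=\frac{\lambda_i(\zeta-1)}{\lambda_j\zeta-\lambda_k}=2s\lambda_i\int_0^\infty e^{\mathrm itz_j}\,\overline{e^{\mathrm itz_k}}\,dt,\qquad z_j:=\lambda_je^{\mathrm ih/2}.$$
It is a Gram matrix, hence Hermitian and positive semidefinite, and $K_{ii}=1$. Over a common denominator,
$$v_kG_{jk}+\bar v_j\overline{G_{kj}}=\bar v_jv_k\,\frac{\zeta(\lambda_j-\lambda_i\bar\zeta)-(\lambda_k-\lambda_i\zeta)}{\lambda_j\zeta-\lambda_k}=\bar v_j(1+K_{jk})v_k .$$
Summing over $j$ and $k$ yields $2\operatorname{Re}\sum_{j,k}v_kG_{jk}=|V_i|^2+v^*Kv$.

Next, $v_i=1/(1-\zeta)$, so $|v_i|^2=1/(4s^2)$ and $G_{ik}=\bar v_iK_{ik}$. Hence $D=2\operatorname{Re}\big[\bar v_i(Kv)_i\big]$. Let $w$ be the vector $v$ with its $i$th entry doubled. Then $w^*Kw=v^*Kv+D+1/(4s^2)$, and (A.2) becomes
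$$(\mathcal D\theta^h)_i=|N-V_i|^2+w^*Kw-\frac5{4s^2}.$$
The lemma follows from $w^*Kw\ge0$. ■

For $\varrho>0$ and $|\vartheta|<\pi$, define $\Gamma(\varrho e^{\mathrm i\vartheta}):=\varrho\,(\sin|\vartheta|-|\vartheta|\cos\vartheta)$. This is positive unless $\vartheta=0$. For $\eta\in(0,\pi)$, let
$$I(\eta):=\int_0^\infty\Gamma\big(N-V(te^{\mathrm i\eta})\big)\,\frac{dt}t>0 .$$

**Lemma A.3.** *For every spectrum,*
$$\sum_i\log q_i^h=2\int_{N-p}^N\log t\,dt+\frac2\pi\Big[I\Big(\frac h2\Big)+I\Big(\pi-\frac h2\Big)\Big].\tag{A.3}$$
*Moreover, $T_h$ is positive and nonincreasing in $h\in(0,\pi)$.*

**Proof.** Let $\eta:=h/2$, $A(t):=N-V(te^{\mathrm i\eta})$ and $z_i:=\lambda_ie^{\mathrm i\eta}$, so that $q_i^h=|A(z_i)|^2$. The rational function $A$ has all its poles in the open lower half-plane, with $A(0)=N-p>0$ and $A(\infty)=N$.

If $t\neq0$ lies in the closed upper half-plane, then $te^{\mathrm i\eta}$ is either nonreal or negative. In the first case $A(t)$ is nonreal, and in the second $A(t)\in(N-p,N)$. So the principal branch of $\log A$ is analytic on the closed upper half-plane, including at infinity.

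The Poisson kernels at the points $z_i$ add up to
$$\sum_i\frac1\pi\,\frac{\lambda_i\sin\eta}{|t-z_i|^2}=-\frac{\operatorname{Im}A(t)}{\pi t}\qquad(t\in\mathbb R\setminus\{0\}).$$
Since $\log|A|$ is bounded and harmonic,
$$\sum_i\log|A(z_i)|=-\int_{\mathbb R}\operatorname{Im}A(t)\,\log|A(t)|\,\frac{dt}{\pi t}.$$
Let $\Phi:=A\log A-A$. On the real line, $\arg A(t)$ has the sign of $-t$, so
$$\operatorname{Im}A\,\log|A|=\operatorname{Im}\Phi-\operatorname{sgn}(t)\,\Gamma(A).$$
Cauchy's theorem applied to $\Phi(t)/t$ gives
$$\int_{\mathbb R}\operatorname{Im}\Phi(t)\,\frac{dt}{\pi t}=\Phi(0)-\Phi(\infty)=-\int_{N-p}^N\log t\,dt .$$
Finally, $\int_{\mathbb R}\Gamma(A(t))\,dt/|t|=I(\eta)+I(\pi-\eta)$, because $\Gamma$ is invariant under conjugation. This proves (A.3).

By concavity, $2\int_{k-1}^k\log t\,dt\ge\log[k(k-1)]$. Summing over $k=N-p+1,\dots,N$ shows that the constant in (A.3) is at least $\sum_i\log\omega_i$. Hence $T_h>0$.

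For monotonicity, note that $\Gamma$ is convex on the lower half-plane. Indeed, it has the form $\varrho f(\vartheta)$ with $f+f''=2|\sin\vartheta|\ge0$. On the strip $\eta\le\operatorname{Im}y\le\pi-\eta$, the function $y\mapsto N-V(e^y)$ is bounded and analytic, with values in the lower half-plane. Write its interior values as averages of its boundary values against harmonic measure, apply Jensen's inequality, and integrate over $\operatorname{Re}y$. For $\eta<\eta'<\pi-\eta$ this gives
$$I(\eta')\le\frac{\pi-\eta-\eta'}{\pi-2\eta}\,I(\eta)+\frac{\eta'-\eta}{\pi-2\eta}\,I(\pi-\eta).$$
Adding the same inequality at $\pi-\eta'$ yields $I(\eta')+I(\pi-\eta')\le I(\eta)+I(\pi-\eta)$. ■

### A.3 Proof of Theorem 3.1

Define
$$\widehat\theta_i:=\frac1\gamma\Big(\theta_i^h+\frac\kappa{N-p}\Big)=N+\frac1\gamma\sum_jg(x_i-x_j).$$
By Lemma A.2 and $\mathcal D1=N-p$,
$$q_i^h/\gamma\le(\mathcal D\widehat\theta)_i\qquad\text{and}\qquad\sum_i\widehat\theta_i=Np.\tag{A.4}$$
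Lemma A.1 now gives $N^{-1}\mathbb E\sum_iB_iq_i^h/\gamma\le p$, which is part (a). Part (b) follows from (A.1), Lemma A.3 and $\log\gamma\le\kappa/M$.

For part (c), note that the multiples of $S$ are the estimators with constant weights $q_i=b$. For these, (A.1) equals $pb/M-p-\sum_i\log(b/\omega_i)$, which is smallest at $b=M$. Also,
$$\prod_i\omega_i=\prod_{j=0}^{p-1}(N-j)(N-p+j)=\prod_{j=0}^{p-1}\big[M+j(p-j)\big].$$
Therefore
$$p\,[R(\beta S)-R^*]\ge\Delta:=\sum_{j=1}^{p-1}\log\Big(1+\frac{j(p-j)}M\Big).$$
The hypothesis means that $\kappa\le\kappa_0:=p^2/8$, and it forces $p\ge4$. Put $y:=\kappa_0/M$, so that $y\le p/8$. By part (b), it suffices to show that $\Delta\ge p\log(1+y)$.

The weighted AM–GM inequality gives
$$\frac{1+j(p-j)/M}{1+y}=\frac1{1+y}+\frac y{1+y}\cdot\frac{j(p-j)}{\kappa_0}\ge\Big(\frac{j(p-j)}{\kappa_0}\Big)^{y/(1+y)}.$$
By Stirling's bound and $p\ge4$,
$$\prod_{j=1}^{p-1}\frac{j(p-j)}{\kappa_0}=\frac{((p-1)!)^2}{\kappa_0^{p-1}}\ge\frac{2\pi p}{e^2}\Big(\frac8{e^2}\Big)^{p-1}\ge1.07\,p\ge e\Big(1+\frac p8\Big)\ge e(1+y).$$
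Consequently,
$$\Delta-(p-1)\log(1+y)\ge\frac y{1+y}\big[1+\log(1+y)\big]\ge\log(1+y),$$
where the last step uses $y\ge\log(1+y)$. ■

### A.4 Proof of Theorem 3.2

Let $\theta_i^0:=N+\sum_j\operatorname{sgn}(i-j)=N+2i-p-1$. These are, up to a shift, the weights of Dey and Srinivasan (1985). For $j\ne i$,
$$\frac{\lambda_j\theta_i^0-\lambda_i\theta_j^0}{\lambda_i-\lambda_j}=-\theta^0_{\min(i,j)}+2|i-j|\,\frac{\min(\lambda_i,\lambda_j)}{|\lambda_i-\lambda_j|}.$$
Also, $(N-1-p+i)\theta_i^0-\sum_{j<i}\theta_j^0=\omega_i$. Hence
$$(\mathcal D\theta^0)_i\ge\omega_i+2r_i.\tag{A.5}$$

Set $\theta:=\alpha\theta^0+(1-\alpha)\widehat\theta$. It is bounded and Lipschitz, its entries add up to $Np$, and almost everywhere
$$(\mathcal D\theta)_i=\alpha(\mathcal D\theta^0)_i+(1-\alpha)(\mathcal D\widehat\theta)_i+2(\partial_i\alpha)\big(\theta_i^0-\widehat\theta_i\big).$$

We bound the last term. From $|\partial_ir|\le2r_i$ we get $|\partial_i\alpha|\le2\alpha r_i/L$. Next,
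$$g(x_i-x_j)=\frac{\lambda_i^2-\lambda_j^2}{|\lambda_ie^{\mathrm ih}-\lambda_j|^2},\qquad|\lambda_ie^{\mathrm ih}-\lambda_j|\ge\max\big\{|\lambda_i-\lambda_j|,\ s(\lambda_i+\lambda_j)\big\}.$$
So $g(x_i-x_j)$ has the sign of $i-j$ and modulus at most $1/s$, which gives $|\theta_i^0-\widehat\theta_i|\le p/s$. Since $h\le1$, we have $s\le1/2$ and $L\ge4p/s$. The last term is therefore at most $\alpha r_i$ in modulus.

Together with (A.4) and (A.5), this yields $q_i^\star\le(\mathcal D\theta)_i$. By Lemma A.1, the first term on the right of (A.1) is nonpositive.

For the second term, concavity of the logarithm gives
$$\sum_i\log\frac{q_i^\star}{\omega_i}\ge\alpha\sum_i\log\Big(1+\frac{r_i}{\omega_i}\Big)+(1-\alpha)\,p\,(T_h-\log\gamma).$$
We have $\omega_i\le N^2$ and $r_i\le N^2/2$, and $\log(1+t)\ge0.8t$ on $[0,1/2]$. So the first term on the right is at least $0.8\alpha r/N^2>0$. When $\alpha<1$, this lower bound equals
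$$\frac{0.8L}{N^2}=\frac{1.6\,p}{s^2M}>\frac{p\kappa}M\ge p\log\gamma .$$
In both cases $\sum_i\log(q_i^\star/\omega_i)>p(1-\alpha)T_h$. Substituting in (A.1) completes the proof. ■

### A.5 Proof of Theorem 4.1

Let $\mu:=c^{-1}\int_{1-c}^1\log t\,dt$. Riemann sums give
$$\frac1p\sum_i\log\frac{\omega_i}{N^2}\to2\mu,\qquad R^*\to-\mu .$$
By the chi-squared representation, $p^{-1}\log\det(\Sigma^{-1}S)\to\mu$ in probability. Almost surely, the $\lambda_i$ eventually lie in a fixed compact subset of $(0,\infty)$ (Bai and Yin, 1993). It follows that
$$\int\log x\,dF(x)-\int\log\tau\,dH(\tau)=\mu.\tag{A.6}$$

Fix $h\in(0,1)$. Almost surely, $1-V(z)/N\to a(z)$ locally uniformly in the upper half-plane, where $a$ has no zeros. Hence, almost surely,
$$T_h\to t_h:=\int\log\big|a(xe^{\mathrm ih})\big|^2dF(x)-2\mu .$$
The function $m(z):=-a(z)/z$ solves $z=-1/m+c\int\tau\,dH(\tau)/(1+\tau m)$ (Silverstein, 1995). So $m$ cannot tend to zero at a finite $z$, and the continuous extension of $a$ has no zeros on $(0,\infty)$ either. By (A.6),
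$$\lim_{h\downarrow0}t_h=\int\log\frac{x}{d^{\rm o}(x)}\,dF(x)-2\mu=-\mu-\mathcal L^{\rm o}.$$

Now use the bandwidth $h_n$ in $\gamma$ and $\alpha$. Since $nh_n\to\infty$, we have $\log\gamma\to0$ and $L=O(p/h_n^2)=o(p^3)$. Also $r\ge(\lambda_1/\lambda_p)(p^3-p)/3$, so $\alpha\to0$ almost surely.

By Lemma A.3, $T_{h_n}\ge T_h>0$ for large $n$. Fatou's lemma then gives
$$\liminf_n\mathbb E\,T_{h_n}\ge\liminf_n\mathbb E\big[(1-\alpha)T_{h_n}\big]\ge t_h .$$
By Theorems 3.1 and 3.2, both upper limits of the risk are at most $-\mu-t_h$. Let $h\downarrow0$. ■

### A.6 Proof of Theorem 5.1

Write $h:=h_n$, and let $C$ denote constants that depend only on $p$. Let $k$ be the Epanechnikov kernel. The eigenvalues of $\widetilde S$ are $\lambda_i/|1-\widetilde V_i/n|^2$, where
$$\widetilde V_i:=\sum_j\varphi(x_i-x_j),\qquad\varphi(x):=1+\frac{\pi e^x}h\,(\mathcal H_k+\mathrm ik)(\xi),\qquad\xi:=\frac{e^x-1}h .$$
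Proposition 4.1 of LW states that
$$\mathcal H_k(\xi)=-\frac{3\xi}{10\pi}+\frac3{4\sqrt5\pi}\Big(1-\frac{\xi^2}5\Big)\log\bigg|\frac{\sqrt5-\xi}{\sqrt5+\xi}\bigg| .$$
Thus $\mathcal H_k$ is continuous, and it is smooth except at $\pm\sqrt5$, where $\mathcal H_k'\to+\infty$. Because $k$ has compact support, $\mathcal H_k=O(|\xi|^{-1})$ and $\mathcal H_k'=O(\xi^{-2})$ at infinity.

Let $\psi:=\operatorname{Re}\varphi$. Since $e^x=1+h\xi$ and $h\le1$,
$$|\varphi|\le\frac Ch,\qquad h^2\psi'(x)=\pi he^x\mathcal H_k(\xi)+\pi e^{2x}\mathcal H_k'(\xi)\ge-C.\tag{A.7}$$
Moreover, $h^2\psi'(x)\to+\infty$ as $\xi\to\sqrt5$, uniformly in $h$.

Put $\theta_i:=\operatorname{Re}\widetilde V_i$. Using $-\log t\ge1-t$,
$$\begin{aligned}p\,[R(\widetilde S)-R(S)]&\ge\mathbb E\sum_i(nB_i-1)\Big(\big|1-\widetilde V_i/n\big|^2-1\Big)\\&\ge\frac2n\,\mathbb E\sum_i\theta_i(1-nB_i)-\frac C{n^2h^2}.\end{aligned}\tag{A.8}$$
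Define
$$Z_i:=(\mathcal D\theta)_i-n\theta_i=-2\theta_i+2\sum_{j\ne i}\psi'(x_i-x_j)+\sum_{j\ne i}\Big[\frac{\theta_i-\theta_j}2\coth\frac{x_i-x_j}2-\frac{\theta_i+\theta_j}2\Big].$$
Each $\theta_i$ is the value at $y=x_i$ of the same function $y\mapsto\sum_l\psi(y-x_l)$. So every bracket is at least $-C/h^2$: use the derivative bound in (A.7) if $|x_i-x_j|\le1$, and the bound on $|\varphi|$ otherwise. Hence
$$h^2Z_i\ge-C\quad\text{for all }i,\qquad h^2Z_p\ge2h^2\psi'(x_p-x_1)-C.\tag{A.9}$$

Convolving $\psi$ with a smooth probability density preserves the two bounds in (A.7) and makes Lemma A.1 applicable. For the smoothed function, that lemma reads $\mathbb E\sum_i\theta_i(1-nB_i)=\mathbb E\sum_iB_iZ_i$. Remove the smoothing, using dominated convergence on the left and Fatou's lemma on the right. The identity survives as the inequality "$\ge$", and (A.8) becomes
$$n^2h^2p\,[R(\widetilde S)-R(S)]\ge2\,\mathbb E\sum_i(nB_i)(h^2Z_i)-C.\tag{A.10}$$

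Since $p$ is fixed, $nB_i\to1$ in probability and $\mathbb E\sum_inB_i\le C$. By the choice of $\Sigma$ and Weyl's inequality,
$$\frac{\lambda_p/\lambda_1-1}h=\sqrt5+O_P\big(n^{-1/2}h^{-1}\big)\longrightarrow\sqrt5\quad\text{in probability}.$$
By (A.9), $h^2Z_p\to+\infty$ in probability, and every $h^2Z_i$ is bounded below. So the right side of (A.10) tends to infinity.

Finally, let $t:=p^{-1}\mathbb E\,\mathsf{Tr}(\widetilde S^{-1}\Sigma)$. Then $t=1+O(1/(nh))$ by (A.7) and Lemma A.1. Optimal rescaling therefore lowers the risk by only $t-1-\log t=O(1/(nh)^2)$, which does not affect the conclusion. ■
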